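# Continuous Time Frank-Wolfe Can Zig-Zag, But Acute-Angle Descent on a Convex Function Has Finite Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lee and Sun suggested, from numerical evidence, that the zig-zagging of the Frank-Wolfe method disappears in continuous time. We study this question through the length of the path, and prove a general theorem. In $\mathbb R^n$, every curve or sequence that descends a convex function at an angle bounded away from $90^\circ$ has finite length, provided a minimizer exists. No smoothness, growth condition or Kurdyka-Łojasiewicz inequality is needed. If $\theta$ is the angle constant, the worst-case length is of order $\theta^{-2^{n-1}}$, and this doubly exponential order is attained.

It follows that the Frank-Wolfe flow reaches the optimum in finite time whenever some minimizer is interior. In contrast, the flow can zig-zag forever on every domain with a segment in its boundary. Away steps remove the obstruction: on every polytope, the away-step and pairwise iterates converge along a path whose length is bounded independently of the objective. The same argument shows that convexity can replace the Kurdyka-Łojasiewicz property in the convergence theorem of Attouch, Bolte and Svaiter.

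## 1. Introduction

The Frank-Wolfe method (Frank & Wolfe, 1956; Jaggi, 2013) solves

$$\underset{x\in\mathcal D}{\text{minimize}}\quad f(x), \tag{1}$$

for a differentiable convex $f$ and a compact convex $\mathcal D\subset\mathbb R^n$. It takes a point $s^{(k)}$ minimizing $\nabla f(x^{(k)})^Ts$ over $\mathcal D$ and sets

$$x^{(k+1)}=x^{(k)}+\gamma^{(k)}(s^{(k)}-x^{(k)}). \tag{FW}$$

Its continuous counterpart (Jaćimović & Geary, 1999) is

$$\dot x(t)=\gamma(t)(s(t)-x(t)),\qquad s(t)\in\operatorname*{argmin}_{s\in\mathcal D}\nabla f(x(t))^Ts. \tag{FWFlow}$$

**The zig-zagging phenomenon.** The iterates of (FW) often swing between vertices while making little progress. Chen et al. (2021) and Chen & Sun (2023) attribute this to discretization, and support the view with simulations of (FWFlow). Chen et al. also observe that the flow solves a scalar example in finite time. We ask whether these observations hold for all convex objectives.

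We measure zig-zagging by total path length. A path of finite length converges, and its sideways movements are summable. In particular, so is the zig-zagging energy of Chen et al., which measures those movements window by window.

**Continuous-time optimization.** Convergence of function values says little about the path. On smooth convex problems, the iterates of (FW) can fail to converge (Bolte et al., 2024), and so can gradient descent with exact line search (Bolte & Pauwels, 2022). Nesterov's flow can have infinite length (Ryu, 2026). There are two main tools for excluding such behavior.

The first is *self-contraction*: the path never moves away from any of its future points. Bounded self-contracted curves in $\mathbb R^n$ have finite length (Manselli & Pucci, 1991; Daniilidis et al., 2015), and this holds for every norm (Stepanov & Teplitskaya, 2017). It covers Euclidean gradient flow and proximal gradient descent on convex functions (Böhm & Daniilidis, 2022). However, self-contraction can be lost once the direction is tilted away from the gradient. The closest work to ours is Daniilidis et al. (2019). They prove finite length under a relaxation of self-contraction of size less than $1/n$, and under a general cone condition in the plane. They also show that their cone condition permits infinite length in $\mathbb R^3$.

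The second tool is the *Kurdyka-Łojasiewicz (KL) inequality*. It allows any fixed acute angle (Absil et al., 2005) and covers a wide range of algorithms (Attouch et al., 2013). But convex functions need not satisfy it, even in the plane (Bolte et al., 2010).

**Descent at an acute angle.** We show that convexity is enough for this whole class of methods.

- *(Positive result.)* For every dimension and every angle constant $\theta>0$, descent on a convex function with a minimizer has finite length (Theorem 3.1).
- *(Negative result.)* The worst-case length has order $\theta^{-2^{n-1}}$ (Theorem 3.3).

To our knowledge, the finiteness for arbitrary $\theta$ in dimension $n\ge3$ and the sharp exponent are both new.

**Continuous-time Frank-Wolfe and discrete methods.** We then draw three conclusions.

- *(Positive result.)* If some minimizer is interior, (FWFlow) terminates within a time that depends on $f$ only through the depth of that minimizer in $\mathcal D$ (Proposition 4.1).
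- *(Negative result.)* The flow converges for all convex objectives if and only if $\mathcal D$ is strictly convex (Proposition 4.2). On polytopes, zig-zagging survives the passage to continuous time.
- *(Usefulness.)* Away-step and pairwise Frank-Wolfe have finite length on every polytope. Variable-metric and cyclic block proximal gradient methods also have finite length on convex problems (Section 5).

## 2. The Frank-Wolfe method

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf{co}$ denotes the convex hull. In (1), $f$ is convex and continuously differentiable, with optimal value $f^*$. We assume that $\mathcal D$ has nonempty interior, which can be arranged by passing to its affine hull, and write $\delta=\operatorname{diam}\mathcal D$. Convexity gives

$$\operatorname{gap}(x):=\max_{s\in\mathcal D}\nabla f(x)^T(x-s)\ \ge\ f(x)-f^*.$$

**The flow.** Let $\gamma\ge0$ be locally integrable, with $\Gamma(t):=\int_0^t\gamma\to\infty$. The usual choice $\gamma(t)=c/(c+t)$ qualifies. A *trajectory* is any locally absolutely continuous curve in $\mathcal D$ that satisfies (FWFlow) almost everywhere. Ties in the choice of $s(t)$ are arbitrary, and we stop the trajectory if it reaches a minimizer. Since $\frac d{dt}f(x)=-\gamma\operatorname{gap}(x)$, we have the standard estimate

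$$f(x(t))-f^*\le e^{-\Gamma(t)}\big(f(x(0))-f^*\big). \tag{2}$$

**Short steps.** For the discrete Frank-Wolfe methods we assume that $\nabla f$ is $L$-Lipschitz, and again stop at a minimizer. Given a descent direction $p$ and a largest admissible step $\gamma_{\max}$, the short step is

$$\gamma=\min\Big\{\gamma_{\max},\frac{-\nabla f(x)^Tp}{L\|p\|^2}\Big\},\qquad\text{and then}\qquad f(x)-f(x+\gamma p)\ge-\frac\gamma2\nabla f(x)^Tp. \tag{3}$$

For (FW), $p=s-x$ and $\gamma_{\max}=1$, and it is classical that $f(x^{(k)})\to f^*$.

## 3. Acute-angle descent

### 3.1 The family of descent paths

Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex, with a nonempty set of minimizers $X^*$. Problem (1) corresponds to $F=f$ on $\mathcal D$ and $F=+\infty$ elsewhere. Fix $\theta\in(0,1]$.

A finite or infinite sequence with $F(x^{(0)})<\infty$ is a **$\theta$-descent sequence** if, whenever $x^{(k+1)}\ne x^{(k)}$, some nonzero $g\in\partial F(x^{(k)})$ satisfies

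$$F(x^{(k)})-F(x^{(k+1)})\ge\theta\,\|g\|\,\|x^{(k+1)}-x^{(k)}\|. \tag{4}$$

For differentiable $F$, this is the condition used by Absil et al. (2005) for analytic functions. It holds under the Armijo rule whenever the angle between the search direction and $-\nabla F$ is bounded away from $90^\circ$.

A locally absolutely continuous $x:[0,T)\to\mathbb R^n$, with $T\le\infty$, is a **$\theta$-descent curve** if $F(x(t))$ is finite and nonincreasing and, for almost every $t$ with $\dot x(t)\ne0$, some nonzero $g\in\partial F(x(t))$ satisfies

$$-\frac d{dt}F(x(t))\ge\theta\,\|g\|\,\|\dot x(t)\|. \tag{5}$$

### 3.2 Acute-angle descent has finite length

Define

$$K(n,\theta)=\left(\frac{200n^2}{\theta}\right)^{2^{n-1}}.$$

**Theorem 3.1.** *Along any $\theta$-descent sequence or curve, the supremum $R$ of the distance to $X^*$ is finite, and the total length is at most $K(n,\theta)R$. In particular, the path converges.*

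The proof rests on an inequality for arbitrary finite sequences. It bounds the total distance by which the points protrude from the convex hulls of their successors.

**Proposition 3.2 (Hull inequality).** *Let $Z\subset\mathbb R^n$ be nonempty, compact and convex, and let $x^{(0)},\dots,x^{(N)}\in\mathbb R^n$. Put*

$$d_k=\operatorname{dist}\big(x^{(k)},\mathbf{co}(Z\cup\{x^{(j)}:j>k\})\big),\qquad \rho=\max_k\operatorname{dist}(x^{(k)},Z).$$

*Let $\Lambda>0$ be any upper bound on $\sum_k\|x^{(k+1)}-x^{(k)}\|$. If $\Lambda\ge\rho$, then*

$$\sum_{k=0}^Nd_k\le200n^2\,\Lambda\left(\frac\rho\Lambda\right)^{2^{1-n}}. \tag{6}$$

*Consequently, whether or not $\Lambda\ge\rho$,*

$$\sum_kd_k\ge\theta\Lambda\quad\Longrightarrow\quad\Lambda\le K(n,\theta)\rho. \tag{7}$$

The proof is in Appendix A.

*Proof of Theorem 3.1.* Consider finitely many points $x^{(0)},\dots,x^{(N)}$ with finite, nonincreasing values of $F$. Let $Z$ be the convex hull of their projections onto $X^*$, so that $\rho=\max_k\operatorname{dist}(x^{(k)},X^*)$. For $k<N$, every $y$ in the hull defining $d_k$ satisfies $F(y)\le F(x^{(k+1)})$. The subgradient inequality therefore gives

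$$F(x^{(k)})-F(x^{(k+1)})\le\|g\|\,d_k\qquad\text{for all }g\in\partial F(x^{(k)}). \tag{8}$$

*Sequences.* Take an initial piece of length $\Lambda>0$. By (4) and (8), $d_k\ge\theta\|x^{(k+1)}-x^{(k)}\|$. Hence (7) gives

$$\Lambda\le K(n,\theta)\cdot\max_{x\text{ in the piece}}\operatorname{dist}(x,X^*). \tag{9}$$

*Curves.* Let $\ell(t)=\int_0^t\|\dot x\|$, and fix $T'<T$ with $\Lambda=\ell(T')>0$. Let $0<\theta'<\theta$. For almost every $t<T'$ with $\dot x(t)\neq0$, the vector $g$ in (5) satisfies

$$F(x(t))-F(x(t+\tau))\ge\theta'\|g\|\big(\ell(t+\tau)-\ell(t)\big)$$

for all small $\tau>0$. By Vitali's covering theorem, finitely many disjoint intervals $[t,t+\tau]\subset[0,T']$ of this kind cover $\{t<T':\dot x(t)\ne0\}$ up to arbitrarily small measure. Since $\|\dot x\|$ is integrable, they can be chosen to carry length at least $(1-\eta)\Lambda$, for any $\eta>0$.

List the points of the curve at the endpoints of these intervals, in order. The resulting sequence has length at most $\Lambda$, and (8) gives $\sum d_k\ge\theta'(1-\eta)\Lambda$. Apply (7), then let $\eta\to0$ and $\theta'\to\theta$. This proves (9) for curves.

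*Boundedness.* For every $\eta>0$ there is an $M$ such that

$$\operatorname{dist}(x,X^*)\le M+\eta\|x-x^{(0)}\|\qquad\text{whenever }F(x)\le F(x^{(0)}), \tag{10}$$

where $x^{(0)}$ is the starting point. Otherwise, this level set contains points $y_j$ with $\|y_j\|\to\infty$ and $\operatorname{dist}(y_j,X^*)>\eta\|y_j-x^{(0)}\|$. Along a subsequence, $y_j/\|y_j\|$ tends to a recession direction $e$ of the level set. All nonempty level sets of $F$ have the same recession cone (Rockafellar, 1970, Theorem 8.7). Thus $X^*$ contains a ray in direction $e$, so $\operatorname{dist}(y_j,X^*)=o(\|y_j\|)$ along the subsequence, a contradiction.

Write $K=K(n,\theta)$ and take $\eta=1/(2K)$. Then (9) and (10) give $\Lambda\le KM+\Lambda/2$ for every initial piece. The path therefore has finite length, so $R<\infty$, and (9) gives the stated bound. ∎

### 3.3 The exponent cannot be improved

**Theorem 3.3.** *Let $n\ge2$ and $0<\theta\le1/(24n^{3/2})$. There is a convex $C^\infty$ function on $\mathbb R^n$ with a finite $\theta$-descent sequence that stays in the ball of radius $3$, ends at a minimizer, and has length at least*

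$$2\left(\frac1{24n^{3/2}\theta}\right)^{2^{n-1}}.$$

The proof is in Appendix B. Here $R\le6$. For fixed $n$, the worst-case ratio of length to $R$ is thus $\Theta(\theta^{-2^{n-1}})$ as $\theta\to0$. It is of order $\theta^{-2}$ in the plane, $\theta^{-4}$ in $\mathbb R^3$, and $\theta^{-8}$ in $\mathbb R^4$.

## 4. Continuous time Frank-Wolfe

### 4.1 An interior minimizer forces finite-time convergence

**Proposition 4.1.** *Suppose $\mathcal D$ contains a ball of radius $r>0$ centered at some minimizer. Then every trajectory of (FWFlow) has length at most $K(n,r/\delta)\,\delta$. It reaches a minimizer at a finite time $T$, with*

$$\Gamma(T)\le K(n,r/\delta)\,\frac\delta r.$$

*The iterates of (FW) with short steps converge to a minimizer, and their total length is at most $K(n,r/(2\delta))\,\delta$.*

*Proof.* Let $z$ be the center of the ball. Let $x\in\mathcal D$ be nonoptimal, and let $g=\nabla f(x)$, which is a nonzero element of $\partial F(x)$. Following Guélat & Marcotte (1986), compare $s$ with $z-rg/\|g\|$:

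$$\operatorname{gap}(x)\ge g^T(x-z)+r\|g\|\ge r\|g\|.$$

In particular, $r\le\|s-x\|\le\delta$. Let $T\le\infty$ be the first time the flow is optimal. Before $T$,

$$-\frac d{dt}f(x)=\gamma\operatorname{gap}(x)\ge\frac r\delta\|g\|\|\dot x\|.$$

Theorem 3.1 gives the length bound. Since $\|\dot x\|\ge\gamma r$, the length is at least $r\Gamma(T)$. This bounds $\Gamma(T)$ and shows that $T<\infty$.

For (FW), the same estimate and (3) give (4) with $\theta=r/(2\delta)$. The limit is optimal because $f(x^{(k)})\to f^*$. ∎

The finite-time convergence in the scalar example of Chen et al. (2021) therefore holds in every dimension, however flat the objective is.

### 4.2 A boundary segment allows permanent zig-zagging

Call $\mathcal D$ *strictly convex* if its boundary contains no nontrivial segment.

**Proposition 4.2.**

*(a) If $\mathcal D$ is strictly convex, then for every $f$, every trajectory of (FWFlow) converges to a minimizer. So do the iterates of (FW) with short steps.*

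*(b) Otherwise, there is a convex $C^\infty$ objective for which every trajectory starting in the interior of $\mathcal D$ fails to converge, and hence has infinite length.*

Part (b) uses level sets that tilt alternately near a flat solution set, an idea used for discrete iterates by Bolte et al. (2024).

*Proof.* (a) If the minimizer is unique, convergence follows from compactness and convergence of the values. If there are two minimizers, their midpoint is an interior minimizer, and Proposition 4.1 applies.

(b) Let $[p_-,p_+]$ be a boundary segment. A supporting hyperplane at its midpoint gives an affine function $v$ that vanishes on the segment, is positive on the interior of $\mathcal D$, and satisfies $0\le v\le1$ on $\mathcal D$. Choose an affine $u$ with $u(p_\pm)=\pm1$, and put

$$U=\max_{\mathcal D}|u|,\qquad M=2(1+U),\qquad v_k=(4M)^{-k}.$$

Let $\psi$ be convex and $C^\infty$, with $\psi=0$ on $(-\infty,0]$ and $\psi'>0$ on $(0,\infty)$. Define

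$$f=v+\sum_{k\ge1}\lambda_k\,\psi\Big(v-v_k-(-1)^k\frac{v_k}{4U}u\Big).$$

Choose $\lambda_k>0$ decreasing so fast that the series and all its derivatives converge locally uniformly, and that

$$\psi'(1)\sum_{j>k}\lambda_j<\lambda_kv_k\psi'(v_k/2)\qquad\text{for every }k. \tag{11}$$

Then $f$ is convex and $C^\infty$, with $f\ge v$ and $f^*=0$.

Consider the strip $\Sigma_k=\{x\in\mathcal D:2v_k\le v(x)\le2Mv_k\}$. There, the terms with $j<k$ vanish along with their gradients. The argument of $\psi$ in the $k$th term is at least $v_k/2$, and all the arguments are at most $1$. By (11), at each $x\in\Sigma_k$ the gradient of $f$ is a positive multiple of $\nabla v-\eta(-1)^k\nabla u$ for some $\eta>0$.

Compare the linear minimizer $s$ with the endpoint of the segment at which $u=(-1)^k$. This gives $v(s)-\eta(-1)^ku(s)\le-\eta$. Since $v(s)\ge0$,

$$(-1)^ku(s)\ge1\qquad\text{whenever }x\in\Sigma_k. \tag{12}$$

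Along a trajectory, $\dot v\ge-\gamma v$, so $v$ stays positive. By (2), $v\to0$. For large $k$, let $t_k'$ be the first time that $v=2v_k$, and let $t_k$ be the last earlier time that $v=2Mv_k$. Between these times the trajectory stays in $\Sigma_k$, and $\dot v\ge-\gamma v$ gives $\Gamma(t_k')-\Gamma(t_k)\ge\log M$.

By (12), the function $q=1-(-1)^ku(x)$ satisfies $\dot q\le-\gamma q$ on this interval. Hence $q(t_k')\le(1+U)/M=1/2$. Thus $(-1)^ku(x(t_k'))\ge1/2$ for all large $k$, and the trajectory does not converge. ∎

## 5. A better search direction

Proposition 4.2 shows that the Frank-Wolfe direction can produce endless oscillation even when it is followed exactly. We now turn to discrete methods whose directions rule this out.

**Away and pairwise steps.** Let $\mathcal D$ be a polytope with vertex set $V$. These methods (Guélat & Marcotte, 1986; Lacoste-Julien & Jaggi, 2015) keep $x$ as a convex combination, with positive weights, of an active set $A\subset V$. With $g=\nabla f(x)$, let $s$ minimize $g^Ts$ over $V$ and let $a$ maximize $g^Ta$ over $A$.

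The pairwise method uses the direction $p=s-a$. The away-step method uses whichever of $s-x$ and $x-a$ has the smaller inner product with $g$. For the direction $s-x$ we set $\gamma_{\max}=1$. Otherwise, $\gamma_{\max}$ is the step at which the weight of $a$ vanishes.

Let $\kappa>0$ be the minimum of $\operatorname{dist}(0,\mathbf{co}\,W)$ over the finitely many nonempty linearly independent sets $W\subset V-V$. It plays the role of the pyramidal width of Lacoste-Julien & Jaggi.

**Proposition 5.1.** *On every polytope, and for every convex $f$ with Lipschitz gradient, the away-step and pairwise iterates with short steps converge to a minimizer. Their total length is at most $K(n,\kappa/(4\delta))\,\delta$, which depends only on the polytope.*

*Proof.* At a nonoptimal iterate $x$, let $e$ be the projection of $-g$ onto the tangent cone of $\mathcal D$. By Moreau's decomposition, $-e\in\partial F(x)$ and $\|e\|^2=-g^Te$. Since $x$ is nonoptimal, $e\ne0$.

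The tangent cone is generated by the vectors $v-x$ with $v\in V$. Each of these is a convex combination of vectors in $V-A$. By Carathéodory's theorem for cones, $e=\sum_i\mu_iw_i$ with $\mu_i\ge0$ and linearly independent $w_i\in V-A$. Therefore $\sum_i\mu_i\le\|e\|/\kappa$. Since $-g^Tw_i\le g^T(a-s)$, we obtain

$$\kappa\|e\|\le g^T(a-s).$$

Both methods have $-g^Tp\ge\frac12g^T(a-s)$ and $\|p\|\le\delta$. By (3), condition (4) holds with subgradient $-e$ and $\theta=\kappa/(4\delta)$. Theorem 3.1 gives convergence and the length bound.

Suppose the limit has value $f^*+\eta$ with $\eta>0$. Then $-g^Tp\ge\eta$ at every step. By (3), a step with $\gamma<\gamma_{\max}$ decreases $f$ by at least $\eta^2/(2L\delta^2)$, and a full step toward $s$ decreases it by at least $\eta/2$. So eventually every step is a maximal away or pairwise step.

A maximal away step shrinks $A$, which cannot continue forever. A maximal pairwise step moves the whole weight of one vertex to another. Such moves reach only finitely many weight vectors, which contradicts strict descent. ∎

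**Inexact and block directions.** Attouch et al. (2013) prove convergence of bounded sequences satisfying the two conditions below, assuming the KL property and a continuity condition. For convex functions with a minimizer, the two conditions suffice.

**Proposition 5.2.** *Let $F$ be as in Section 3.1, let $a,b>0$, and let $F(x^{(0)})<\infty$. Write $\tau_k=\|x^{(k+1)}-x^{(k)}\|$, and suppose that for all $k\ge0$,*

$$F(x^{(k+1)})+a\tau_k^2\le F(x^{(k)}),\qquad\operatorname{dist}\big(0,\partial F(x^{(k+1)})\big)\le b\tau_k. \tag{13}$$

*Then $\sum_k\tau_k<\infty$, and $x^{(k)}$ converges to a minimizer.*

*Proof.* Take an initial piece $x^{(0)},\dots,x^{(N)}$ of length $\Lambda$. For $1\le k<N$, (8) and (13) give $a\tau_k^2\le b\tau_{k-1}d_k$. Hence $2\tau_k\le\tau_{k-1}+(b/a)d_k$, and summing yields

$$\sum_kd_k\ge\frac ab(\Lambda-2\tau_0).$$

Either $\Lambda\le4\tau_0$, or (7) applies with $\theta=\min\{1,a/(2b)\}$. In both cases $\Lambda\le4\tau_0+K(n,\theta)\rho$. As before, (10) bounds $\Lambda$ independently of $N$, so the sequence converges. Finally, $\tau_k\to0$ and the graph of $\partial F$ is closed, so the limit is a minimizer. ∎

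Here are three consequences. In each, $f$ is convex and a minimizer is assumed to exist. In the first two, $F=f+\phi$, where $\nabla f$ is $L$-Lipschitz and $\phi$ is closed, proper and convex.

1. *Variable metrics.* The proximal gradient method with arbitrary symmetric metrics $LI\preceq B_k\preceq MI$ satisfies (13) with $a=L/2$ and $b=L+M$. Its iterates converge with no restriction on how the metrics change. Arguments based on Fejér monotonicity impose such a restriction (Combettes & Vũ, 2014).
2. *Cyclic blocks.* If $\phi$ is separable over $m$ blocks, full cycles of the block proximal gradient method with step $1/L$ satisfy (13) with $a=L/2$ and $b=(1+\sqrt m)L$. Its iterates converge.
3. *Other norms.* For any norm on $\mathbb R^n$, the steepest descent flow of a continuously differentiable $f$ satisfies (5), by equivalence of norms. Thus sign descent and spectral descent flows, stopped at a minimizer, have finite length.

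## 6. Discussion

A uniform angle condition rules out endless zig-zagging in continuous and discrete time alike. The Frank-Wolfe flow satisfies such a condition when a minimizer is interior, and can lose it near a flat face. Away steps restore it on polytopes, with the angle measured against the projected gradient.

The results have limits. The constant $K(n,\theta)$ is too large to be numerically useful. Theorem 3.3 shows that its doubly exponential growth is unavoidable for the class as a whole, but individual algorithms may admit much smaller bounds. Exact line search need not satisfy (4), and the counterexample of Bolte & Pauwels (2022) shows that it cannot be included. Finally, when the unique minimizer lies on the boundary of a strictly convex domain, Proposition 4.2 gives convergence of the flow but does not decide whether its length is finite.

## Appendix A. Positive length result

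We prove Proposition 3.2. Like Manselli & Pucci (1991), we follow the support functions of the convex hulls of the tails. Their argument averages these functions over all directions. That average does not control our steps, because a step may change the support function only on a very small set of directions. We instead group steps until their effect extends over a segment of directions, and then pass to a slice of one lower dimension.

Reverse the sequence and relabel it $y_1,\dots,y_J$, where $J=N+1$. Define the convex, positively homogeneous functions

$$h_0(u)=\max_{z\in Z}u^Tz,\qquad h_k(u)=\max\{h_{k-1}(u),\,u^Ty_k\}.$$

Every $y_k$ is within distance $\rho$ of $Z$. Therefore

$$h_J(u)-h_0(u)\le\sqrt n\,\rho\qquad\text{for }u\in[-1,1]^n. \tag{14}$$

An *$m$-cube* is a subset of $[-1,1]^n$ obtained by fixing $n-m$ coordinates at arbitrary values in $[-1,1]$. Set

$$S(Q)=\sum_{k=1}^J\max_{u\in Q}\big(h_k(u)-h_{k-1}(u)\big),\qquad S_m=\sup\{S(Q):Q\text{ is an }m\text{-cube}\}.$$

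For a $0$-cube the sum telescopes, so $S_0\le\sqrt n\,\rho$.

**Lemma A.1.** *For $1\le m\le n$ and every $\varepsilon>0$,*

$$S_m\le\sqrt n\,\rho+\varepsilon\Lambda+\frac{16m}{\varepsilon}S_{m-1}.$$

*Proof.* Fix an $m$-cube $Q$ with $S(Q)>0$, and put $e_k=\max_Q(h_k-h_{k-1})$. Delete the points with $e_k=0$ and relabel. This leaves the remaining functions $h_k$ unchanged on $Q$. It therefore preserves (14) on $Q$, and the value of $S$ on $Q$ and its subcubes. It does not increase the length.

For each remaining $k$, choose $\nu_k\in Q$ with

$$\nu_k^Ty_k=h_{k-1}(\nu_k)+e_k. \tag{15}$$

For $k\ge2$, write $\tau_k=\|y_k-y_{k-1}\|$. Since $h_{k-1}(\nu_k)\ge\nu_k^Ty_{k-1}$, we have $\nu_k^T(y_k-y_{k-1})\ge e_k$.

*Step 1: grouping.* Partition the indices into consecutive blocks. A block $B=[a,b]$ starts at the first unused index $a$, and $b$ is maximal such that $\|\nu_k-\nu_a\|\le\varepsilon$ for all $a\le k\le b$. Define its gain by

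$$G_B=\nu_a^Ty_b-h_{a-1}(\nu_a).$$

By (15) and the definition of the block,

$$G_B=e_a+\sum_{k=a+1}^b\nu_a^T(y_k-y_{k-1})\ \ge\ \sum_{k=a}^be_k-\varepsilon\sum_{k=a+1}^b\tau_k.$$

For the last block, $G_B\le\sqrt n\,\rho$ by (14). For every other block, put $H_B=\max\{0,\,G_B-\varepsilon\tau_{b+1}\}$. In total, each $\tau_k$ is subtracted once. Hence

$$\sum_{B\text{ not last}}H_B\ \ge\ S(Q)-\varepsilon\Lambda-\sqrt n\,\rho. \tag{16}$$

*Step 2: the gain extends over a segment.* Let $B=[a,b]$ be a block other than the last. Write $w=\nu_a$ and $\nu=\nu_{b+1}$, so that $\|\nu-w\|>\varepsilon$. Let $I_B\subset Q$ be the segment of length $\varepsilon/2$ that starts at $w$ and points toward $\nu$. Its points have the form

$$u=(1-\lambda)w+\lambda\nu,\qquad0\le\lambda\le\tfrac12,\qquad\lambda\|\nu-w\|\le\varepsilon/2.$$

By (15), $h_{a-1}(\nu)\le h_b(\nu)\le\nu^Ty_{b+1}$. Convexity of $h_{a-1}$ then gives

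$$h_{a-1}(u)\le(1-\lambda)(w^Ty_b-G_B)+\lambda\,\nu^Ty_{b+1}.$$

On the other hand,

$$h_{b+1}(u)\ge(1-\lambda)\,u^Ty_b+\lambda\,u^Ty_{b+1}.$$

Subtract, using $u-w=\lambda(\nu-w)$ and $u-\nu=-(1-\lambda)(\nu-w)$:

$$\begin{aligned}h_{b+1}(u)-h_{a-1}(u)&\ge(1-\lambda)\big[G_B-\lambda(\nu-w)^T(y_{b+1}-y_b)\big]\\&\ge(1-\lambda)(G_B-\varepsilon\tau_{b+1}).\end{aligned}$$

The left side is also nonnegative. Thus

$$h_{b+1}(u)-h_{a-1}(u)\ge H_B/2\qquad\text{for all }u\in I_B. \tag{17}$$

*Step 3: slicing.* For a free coordinate $i$ of $Q$ and $t\in[-1,1]$, let $Q_{i,t}=Q\cap\{u_i=t\}$. This is an $(m-1)$-cube. If it meets $I_B$, then by (17) the terms $k=a,\dots,b+1$ of $S(Q_{i,t})$ sum to at least $H_B/2$. Each index lies in at most two of these extended blocks. Therefore

$$\sum_{B:\ I_B\cap Q_{i,t}\ne\emptyset}H_B\le4S(Q_{i,t})\le4S_{m-1}.$$

Integrate over $t\in[-1,1]$ and sum over the $m$ free coordinates. The weight received by $H_B$ is the sum of the lengths of the coordinate projections of $I_B$. This is at least its Euclidean length $\varepsilon/2$. Hence

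$$\frac\varepsilon2\sum_{B\text{ not last}}H_B\le8mS_{m-1}.$$

Combining this with (16) proves the lemma. ∎

*Proof of Proposition 3.2.* Taking the infimum over $\varepsilon$ in Lemma A.1 gives

$$S_m\le\sqrt n\,\rho+8\sqrt{m\Lambda S_{m-1}}.$$

Put $\omega=\rho/\Lambda\le1$. We claim that $S_m\le100n\Lambda\,\omega^{2^{-m}}$. This holds for $m=0$. If it holds for $m-1$, then

$$S_m\le n\Lambda\,\omega^{2^{-m}}+80n\Lambda\,\omega^{2^{-m}},$$

which completes the induction.

Suppose $y_k$ is at distance $d>0$ from $\mathbf{co}(Z\cup\{y_j:j<k\})$. Then some unit vector $u$ satisfies $h_k(u)-h_{k-1}(u)=d$. The vector $u/\|u\|_\infty$ lies on one of the $2n$ facets of $[-1,1]^n$, and by homogeneity the increment there is at least $d$. Each facet is an $(n-1)$-cube, so

$$\sum_kd_k\le2nS_{n-1}\le200n^2\Lambda\,\omega^{2^{1-n}}.$$

This is (6). Rearranging gives (7) when $\Lambda\ge\rho$. When $\Lambda<\rho$, (7) holds because $K(n,\theta)\ge1$. ∎

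## Appendix B. Negative length result

We prove Theorem 3.3 by building the path in reverse time. Call a curve $y:[0,T]\to\mathbb R^m$ *$(a,r)$-steep* if, for each $t$, there is a $\nu(t)\in[-1,1]^m$ with first coordinate $1$ such that

$$\nu(t)^T(y(t)-y(s))\ge a\min\{t-s,\,r\}\qquad\text{for }0\le s\le t.$$

An oscillation in one new coordinate raises the constant from $4a^2$ to $a$.

**Lemma B.1.** *Let $0<a\le1/4$, and let $y:[0,T]\to\mathbb R^m$ be Lipschitz and $(4a^2,r)$-steep. There is an $(a,ar)$-steep curve $Y:[0,T]\to\mathbb R^{m+1}$ with*

$$\operatorname{Lip}(Y)\le\operatorname{Lip}(y)+3,\qquad\sup\|Y\|\le\sup\|y\|+\tfrac32r.$$

*Its last coordinate is piecewise linear, with total variation at least $\frac34(T-r)$.*

*Proof.* For each integer $i$, call $[i,i+a]$ a *pause* and $[i+a,i+1]$ a *sweep*. Let $z$ be the continuous function with $z(0)=0$ that is constant on pauses and has slope $(-1)^i$ on the $i$th sweep. Then $0\le z\le1-a$.

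For $t\ge0$, let $P(t)$ be the total pause time in $[0,t]$. Let $\sigma(t)\in\{-1,1\}$ be the slope of the last sweep that starts strictly before $t$. Define

$$q(t)=2a\big(P(t)-at\big),\qquad w=q-\tfrac12z^2,\qquad\zeta=z+a\sigma.$$

The function $q$ is $1$-periodic with values in $[0,2a^2]$. Also $|w|\le1/2$, $\operatorname{Lip}(w)\le2$ and $|\zeta|\le1$. We claim that for $0\le s\le t$,

$$4a^2\min\{t-s,1\}+w(t)-w(s)+\zeta(t)\big(z(t)-z(s)\big)\ \ge\ a\min\{t-s,a\}. \tag{18}$$

Completing the square writes the left side as $E_1+E_2$, where

$$E_1=4a^2\min\{t-s,1\}+q(t)-q(s),\qquad E_2=\tfrac12\big(z(s)-\zeta(t)\big)^2-\tfrac12a^2.$$

Let $p=P(t)-P(s)$. If $t-s\le1$, the definition of $q$ gives $E_1\ge2ap$. If $t-s>1$, the range of $q$ gives $E_1\ge2a^2$. In either case, $E_1\ge2a\min\{p,a\}$. There are two cases.

- If $p\ge a$, then $E_1+E_2\ge2a^2-a^2/2\ge a^2$.
- If $p<a$, then $[s,t]$ contains no whole pause. Its sweep time $b=t-s-p$ therefore lies in the last sweep starting before $t$. So $z(t)-z(s)=\sigma(t)b$, and $E_2=\frac12(b+a)^2-\frac12a^2\ge ab$. Hence $E_1+E_2\ge a(t-s)$.

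This proves (18). With $\mathbf e_1$ the first coordinate vector, set

$$Y(t)=\big(y(t)+r\,w(t/r)\,\mathbf e_1,\ \ r\,z(t/r)\big),\qquad\tilde\nu(t)=\big(\nu(t),\ \zeta(t/r)\big).$$

Recall that $\nu(t)^T\mathbf e_1=1$. Steepness of $y$, together with (18) at the times $s/r$ and $t/r$, gives

$$\tilde\nu(t)^T(Y(t)-Y(s))\ge a\min\{t-s,\,ar\}.$$

The bounds on $\operatorname{Lip}(Y)$ and $\sup\|Y\|$ follow from those on $w$ and $z$. The last coordinate moves at unit speed for a fraction $1-a\ge3/4$ of every interval $[ir,(i+1)r]$, which gives the bound on its variation. ∎

*Proof of Theorem 3.3.* Set $a_n=6n^{3/2}\theta\le1/4$, and define $a_{m-1}=4a_m^2$ for $m=n,\dots,2$. All these numbers are at most $1/4$, and

$$T:=\frac1{a_1}=4\,(24n^{3/2}\theta)^{-2^{n-1}}\ge4.$$

*The curve.* The scalar curve $y(t)=a_1t$ on $[0,T]$ is $(a_1,1)$-steep. Apply Lemma B.1 successively with $a=a_2,\dots,a_n$. The scales are $r_1=1$ and $r_m=a_mr_{m-1}\le4^{1-m}$. We obtain an $(a_n,r_n)$-steep curve $Y$ in $\mathbb R^n$ with

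$$\operatorname{Lip}(Y)\le3n,\qquad\sup\|Y\|\le1+\tfrac32\sum_{m\ge1}4^{1-m}=3.$$

Its last coordinate has variation at least $\frac34(T-1)\ge T/2$.

*The sequence.* Sample $Y$ on a partition of $[0,T]$ that has mesh at most $r_n$ and contains the breakpoints of the last coordinate. List the points in reverse order as $x^{(0)},\dots,x^{(N)}$. This sequence has length at least $T/2$, as required.

For $k<N$, let $\nu_k$ be the steepness vector at $x^{(k)}$, normalized to unit length. Let $\Delta_k>0$ be the time between the samples $x^{(k)}$ and $x^{(k+1)}$. Put $\beta_k=\max_{j>k}\nu_k^Tx^{(j)}$. Steepness and the Lipschitz bound give

$$e_k:=\nu_k^Tx^{(k)}-\beta_k\ \ge\ \frac{a_n\Delta_k}{\sqrt n}\ \ge\ 2\theta\,\|x^{(k+1)}-x^{(k)}\|. \tag{19}$$

In particular, $e_k>0$.

*The objective.* Define

$$A_k(x)=\lambda_k\big(\nu_k^Tx-\beta_k-e_k/4\big),\qquad F_0=\max\{0,A_0,\dots,A_{N-1}\}.$$

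Choose $\lambda_0=1$. Then choose each $\lambda_j>0$ so small that $|A_j|\le\lambda_ke_k/4$ on the ball of radius $3$, for all $k<j$.

At $x^{(k)}$ with $k<N$, the earlier pieces are negative, the $k$th piece equals $3\lambda_ke_k/4$, and the later pieces are at most $\lambda_ke_k/4$. So $F_0=A_k$ near $x^{(k)}$. Near $x^{(N)}$ all the pieces are negative and $F_0=0$. It follows from (19) that

$$F_0(x^{(k)})-F_0(x^{(k+1)})\ge\frac{\lambda_ke_k}2\ge\theta\,\|\nabla F_0(x^{(k)})\|\,\|x^{(k+1)}-x^{(k)}\|.$$

Finally, convolve $F_0$ with a smooth, even probability density of sufficiently small support. The result is convex, nonnegative and $C^\infty$. Because $F_0$ is affine near each $x^{(k)}$, the values and gradients at those points are unchanged. The sequence is therefore a $\theta$-descent sequence for the smoothed function, and it ends at a minimizer. ∎
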